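\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vH}{v_{\mathrm H}}
\newcommand{\vL}{v_{\mathrm L}}
\newcommand{\UN}{\Pi^{\mathrm{UN}}}
\newcommand{\NO}{\Pi^{\mathrm{NO}}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Personalized Pricing on Connected Social Networks: The Worst-Case Revenue Loss From Manipulation by Two-Type Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who sees which friends interact online can use one buyer's purchase to price another, and buyers who know this may interact less. Lin, Duan and Huang solved this game for two buyers under a uniform prior, and found that buyer awareness costs the seller at most $1/12$ of her revenue. We bound this loss in their model on every connected network and in every perfect Bayesian equilibrium. Preferences are i.i.d.\ and take two values, the seller knows the network, and the $N$ buyers arrive in uniformly random order. Under the uniform prior, the loss is at most $(N-1)/(6N-2)$. For $N\ge6$ and suitable parameters, a star has an equilibrium with loss at least $(N-3)/(6N-2)$. The sharp constant for general networks is therefore $1/6$. When the high preference has probability $\alpha\ge3-\sqrt6$, the worst-case loss tends to $\alpha(1-\alpha)/(2-\alpha)$ as $N$ grows. For the remaining priors we give upper and lower bounds, which show that the worst case over all priors tends to exactly $3-2\sqrt2\approx17.2\%$. The upper bounds come from explicit pricing rules that withstand any manipulation by high-preference buyers. We analyze these rules through two inequalities for a random fragmentation of trees.
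\end{abstract}

\section{Introduction}

Friends with similar tastes tend to discuss the same products. Their interaction records therefore tell a seller how their preferences are related, and a single purchase can then reveal what many people are willing to pay. A seller who discloses this practice gives buyers a reason to distort the records. The revenue she loses in this way measures her incentive to keep the practice secret.

Lin, Duan and Huang \cite{LDH} modeled this situation as a dynamic Bayesian game. For two buyers whose preferences are equally likely to be high or low, they obtained the perfect Bayesian equilibrium (PBE) in closed form. They deduced that disclosure costs at most $1/12\approx8.3\%$ of revenue \cite[Proposition~7]{LDH}, and on this basis recommended transparency. For larger networks they proved structural results and simulated an adaptation of their two-buyer policy, but they left the general equilibrium analysis open.

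\begin{question}
On an arbitrary connected network, how much revenue can buyer awareness cost the seller in equilibrium?
\end{question}

The two-buyer method computes the seller's posterior and her best response to it. On a general network, that posterior depends on the mixed strategies of all buyers. Pricing also involves experimentation: a high price reveals a preference but may lose a sale, while a low price sells and reveals nothing. To bound revenue in all equilibria at once, we ask a second question.

\begin{question}
Can the seller secure most of her revenue without knowing how the buyers manipulate?
\end{question}

We answer both questions in the model of \cite{LDH}, which has i.i.d.\ two-valued preferences, a network known to the seller, and a uniformly random arrival order. Our contributions are as follows.

\begin{itemize}
\item \emph{Pricing that withstands manipulation:} We give rules that use only a spanning tree of the network. Their guarantees hold for any behavior of the high-preference buyers that is independent of the arrival order (Propositions~\ref{prop:pricing} and~\ref{prop:trees}).

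\item \emph{The sharp constant under the uniform prior:} On every connected network of $N$ buyers, every PBE has loss at most $(N-1)/(6N-2)$. For $N\ge6$ and suitable parameters, a star has a PBE with loss at least $(N-3)/(6N-2)$ (Theorem~\ref{thm:main}). Thus the constant $1/12$ fails already for six buyers, and the correct constant is $1/6$.

\item \emph{The worst network for given parameters:} Suppose that the ratio of the low to the high preference is at most the probability $\alpha$ of the high preference, and that their difference exceeds the cost of dropping one interaction. We then determine the worst-case loss in the limit of large $N$ (Theorem~\ref{thm:fixed}).

\item \emph{Non-uniform priors:} For $\alpha\ge3-\sqrt6\approx0.551$, the worst-case loss tends to $\alpha(1-\alpha)/(2-\alpha)$. Its supremum over all priors tends to $3-2\sqrt2$ (Theorem~\ref{thm:prior}). For $\alpha<3-\sqrt6$ other than $1/2$, our upper and lower bounds do not coincide.
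\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:model} and~\ref{sec:bench} give the model and benchmarks. Section~\ref{sec:guar} develops the revenue guarantees, and Section~\ref{sec:star} constructs an equilibrium on the star. Section~\ref{sec:impact} combines the two. Section~\ref{sec:prior} treats general priors, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

Our problem comes from the literature on personalized pricing, and our technique is related to random processes on trees.

\subsection{Pricing with Strategically Supplied Data}

The closest work is \cite{LDH}, together with its conference version \cite{LDHconf}. We take from it the model, the benchmarks, and the observation that low-preference buyers never manipulate. Its multi-buyer results concern unaware buyers, the pairs that can manipulate, and the value of buyers whose preferences are already known. To our knowledge, no sharp bound on the loss from awareness was known beyond two buyers. The same authors \cite{LDHprof} study another model, in which each user's own activity level determines his chance of being profiled.

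Acquisti and Varian \cite{AV} and Conitzer, Taylor and Wagman \cite{CTW} study prices based on a buyer's own history. Ali, Lewis and Vasserman \cite{ALV} consider verifiable disclosure, and Ananthakrishnan et al.\ \cite{Ana} consider two types of buyers with costly evasion. Bergemann, Bonatti and Gan \cite{BBG} and Sun \cite{Sun} analyze the externalities of correlated consumer data. In our problem, the data sit on the edges of a graph, and the seller must risk sales to interpret them.

\subsection{Random Processes on Trees}

Our analysis breaks a tree into pieces in random order, in the tradition of the random cutting of Meir and Moon \cite{MM}. Krivelevich, M\'esz\'aros, Michaeli and Shikhelman \cite{KMMS} proved that, among trees of a given order, the path minimizes the expected size of the random greedy independent set. Proposition~\ref{prop:trees}(a) is an extremal statement of the same kind for a different process, and we prove it directly. One step in Appendix~\ref{app:pricing} uses the random-order argument behind the Caro--Wei bound (see \cite{AS}).

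\section{System Model}\label{sec:model}

We use the multi-buyer model of \cite[Section~VIII]{LDH}. There are $N\ge2$ buyers, who form the vertices of a connected graph $G$ known to everyone. Their preferences $v_i\in\{\vL,\vH\}$ are independent, where $0<\vL<\vH$. Each buyer is \emph{high} with probability $\alpha\in(0,1)$ and \emph{low} with probability $\beta=1-\alpha$. The \emph{uniform prior} is $\alpha=1/2$. We write
\[
\Delta=\vH-\vL,\qquad \theta=\vL/\vH,\qquad W=N(\alpha\vH+\beta\vL).
\]
Thus $W$ is the expected revenue of a seller who knows all preferences.

\subsection{Social Interactions in Stage I}

Friends know each other's preferences, as in \cite{LDH}. On a network, we take this to mean that each buyer observes his own preference and those of his neighbors. Simultaneously, each buyer $i$ chooses $x_{ij}\in\{0,1\}$ for every neighbor $j$. His social utility is the sum over his neighbors of
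\[
u_{ij}=\begin{cases}(1-l)x_{ij}+l\,x_{ji},&v_i=v_j,\\-(c-r)x_{ij}-r\,x_{ji},&v_i\ne v_j,\end{cases}
\]
where $0<l<1$ and $0<r<c$. This is Table~I of \cite{LDH}. The unique maximizer of social utility is the \emph{truthful} choice $x_{ij}=\one(v_i=v_j)$. Dropping an interaction with a friend of the same preference costs $\kappa=1-l$.

\subsection{Personalized Pricing in Stage II}

The seller observes the \emph{data} $\hat x_{ij}=\min\{x_{ij},x_{ji}\}$ on all edges. The buyers then arrive one at a time, in a uniformly random order independent of Stage~I. The seller recognizes each arriving buyer and posts a price, which may depend on the data and on the history of sales. The buyer purchases if and only if the price is at most his preference.

\subsection{Dynamic Bayesian Game}

Each buyer maximizes his expected social utility plus purchase surplus. The seller maximizes her expected revenue $\Pi$ and cannot commit to prices. In a PBE, each buyer's choice is optimal given what he observes, the seller's pricing is optimal at every history given her belief, and beliefs follow Bayes' rule whenever it applies. We allow mixed and asymmetric strategies.

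\section{Two Benchmarks}\label{sec:bench}

\subsection{No Learning}

Without interaction data, the seller earns $\NO=N\max\{\vL,\alpha\vH\}$. She earns at least this much in every PBE, because she can post a constant price.

\subsection{Undisclosed Learning}

Let $\UN$ be her optimal revenue against truthful data. Since $G$ is connected, posting $\vH$ to the first buyer then reveals every preference. Hence
\begin{equation}\label{eq:unbounds}
W-\beta\vL\le\UN\le W.
\end{equation}
Under the uniform prior, \cite[Proposition~8]{LDH} shows that either this policy or the constant price $\vL$ is optimal, so
\begin{equation}\label{eq:un}
\UN=\max\Big\{N\vL,\ \frac N2\vH+\frac{N-1}2\vL\Big\}.
\end{equation}

\begin{definition}
The \emph{loss from awareness} of a PBE with revenue $\Pi$ is $\Lambda=1-\Pi/\UN$. We write $\Lambda_N(\alpha)$ for the supremum of $\Lambda$ over all connected networks of $N$ buyers, all parameters $\vL,\vH,l,c,r$, and all PBE.
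\end{definition}

\section{Revenue Guarantees in Every Equilibrium}\label{sec:guar}

In equilibrium the seller earns at least as much as any fixed pricing rule would earn against the buyers' strategies. This section constructs such rules and evaluates them.

\subsection{What the Interaction Data Reveal}

Our guarantees use only one property of equilibrium behavior. It is the content of \cite[Lemma~3 and Proposition~10]{LDH}.

\begin{lemma}\label{lem:data}
In every PBE, no price is below $\vL$, and low buyers are truthful. Hence $\hat x_{ij}=1$ when $i$ and $j$ are both low, and $\hat x_{ij}=0$ when their preferences differ.
\end{lemma}

Fix a spanning tree $T$ of $G$ and ignore all other edges. A \emph{cluster} is a maximal connected set of low buyers in $T$. By Lemma~\ref{lem:data}, a single refusal lets the seller identify the refusing buyer's whole cluster. It also shows that all neighbors of that cluster are high.

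\subsection{What the Purchases Reveal}

The following process records this knowledge. It depends only on the preferences and the arrival order, so manipulation cannot affect it.

\begin{definition}[Cell process]
Initially all buyers are \emph{hidden}. When a hidden high buyer arrives, he alone becomes \emph{exposed}. When a hidden low buyer arrives, his cluster and all its neighbors become exposed. Other arrivals change nothing. A \emph{cell} is a set that at some time is a connected component of the hidden buyers in $T$. The first member of a cell to arrive \emph{opens} it.
\end{definition}

Let $\mathcal U$ be the family of all cells, including the initial cell of all buyers. For a function $f$ of the cell size $k$, put
\[
\Phi[f]=\Phi_T[f]=\E\sum_{U\in\mathcal U}f(|U|).
\]

\begin{lemma}\label{lem:cells}
The cell process has the following properties.
\begin{itemize}
\item[(a)] A cell $U$ stays intact until it is opened. Inside $U$, the process is the cell process of the subtree $T[U]$.
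\item[(b)] For a fixed set $U$, the event $U\in\mathcal U$ depends only on the arrival order and the preferences outside $U$.
\item[(c)] The expected number of cells is $K=\Phi[1]=N\alpha+\beta$. The expected number opened by low buyers is $\beta K$.
\end{itemize}
\end{lemma}

\subsection{Cell Pricing}

Call a cell \emph{linked} if $\hat x=1$ on every tree edge inside it. In particular, a singleton is linked. The members of a linked cell have a common preference, and its outside neighbors are already known to be high. The seller can therefore offer $\vL$ to such a cell and still follow the cell process everywhere else.

\begin{definition}[Cell pricing]\label{def:pricing}
Fix probabilities $s_1,s_2,\ldots$. Initially all buyers are \emph{pending}. A buyer who is assigned a price stops being pending and is offered that price when he arrives. When a pending buyer $i$ arrives, let $U$ be his component in $T$ among the pending buyers.
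\begin{enumerate}
\item If $U$ is linked, the seller \emph{settles} it. With probability $s_{|U|}$ she \emph{concedes}, assigning $\vL$ to all of $U$. Otherwise she assigns $\vH$ to $i$, and assigns to the rest of $U$ the preference that his decision reveals.
\item If $U$ is not linked, she assigns $\vH$ to $i$. If he refuses, she assigns $\vL$ to the rest of his cluster and $\vH$ to the pending neighbors of that cluster.
\end{enumerate}
\end{definition}

We use three choices of probabilities: $s\equiv0$, $s\equiv1$, and
\[
\bar s_1=1,\qquad \bar s_k=\frac{k+1}{3k}\quad(k\ge2).
\]

\begin{proposition}\label{prop:pricing}
For every connected network, every spanning tree and every PBE,
\begin{align}
W-\Pi&\le\vL\beta K,\label{eq:test}\\
W-\Pi&\le\vL\big(\beta K-\Phi[\beta^k]\big)+\Delta\,\Phi[\alpha^k],\label{eq:always}\\
W-\Pi&\le\vL\big(\beta K-\Phi[\bar s_k\beta^k]\big)+\alpha\Delta\,\Phi[\one(k=1)].\label{eq:partial}
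\end{align}
\end{proposition}

A mistaken concession undercharges $k$ buyers, yet the last term of \eqref{eq:always} has no factor $k$. The reason is that an all-high cell of size $k$ contains exactly $k$ cells, counting itself, and each can be charged for one mistake. Under the uniform prior, all-high and all-low cells are equally frequent. The seller then saves, on average, at least one sale for each high buyer she undercharges.

\subsection{Two Inequalities for Trees}

It remains to show that the chance to concede arises often, whatever the shape of the tree.

\begin{proposition}\label{prop:trees}
Let $T$ be any tree with $n\ge1$ vertices.
\begin{itemize}
\item[(a)] For every prior, $3\,\Phi_T[\beta^{k-1}]\ge\Phi_T[1]+1+\beta^{n-1}$, with equality for paths.
\item[(b)] If $\beta\le1/2$, then $\Phi_T[g]\ge\Phi_T[1]$, where
\[
g(1)=3+\frac\beta2,\qquad g(2)=\frac{\beta(4+3\beta)}2,\qquad g(k)=3\beta^{k-1}\Big(\beta+\frac\alpha k\Big)\quad(k\ge3).
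\]
\end{itemize}
\end{proposition}

By part (a), a seller who always concedes avoids at least one third of the expected refusals. This is the fraction needed for the constant $1/6$. Part (b) gives more weight to singletons, and we use it when high buyers are in the majority.

\section{PBE Analysis on the Star}\label{sec:star}

Consider a star with $n=N-1$ leaves. Call a leaf \emph{active} if $\hat x=1$ on his edge, and \emph{silent} otherwise.

\begin{proposition}\label{prop:star}
Let $\theta\le\alpha$ and $\Delta>\kappa$. For all sufficiently large $n$, the star has a PBE of the following form.
\begin{itemize}
\item \emph{In Stage I,} a high leaf drops his interaction with a high center with probability $\rho=\beta\vL/(\alpha\Delta)\le1$. All other choices are truthful.
\item \emph{In Stage II,} silent leaves are charged $\vH$ until a purchase decision shows that the center is high. After that, the seller randomizes between $\vL$ and $\vH$ for silent leaves.
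\end{itemize}
The revenue of this PBE satisfies
\begin{equation}\label{eq:star}
\Pi\le W-n\alpha\beta\vL.
\end{equation}
If $\theta=\alpha$, the conclusion holds for every $n$ with $\kappa/\Delta\le1-2/(n\beta)$.
\end{proposition}

High buyers hide just often enough to make the seller indifferent, a standard device that also appears in \cite[Proposition~4]{LDH}. The star is costly for the seller because one high center lets every high leaf hide by dropping a single interaction.

\section{Impact of Buyer Manipulation}\label{sec:impact}

\subsection{The Worst Case under the Uniform Prior}

We can now state the main result. Write $t^+=\max\{t,0\}$.

\begin{theorem}\label{thm:main}
Let $\alpha=1/2$.
\begin{itemize}
\item[(a)] On every connected network of $N\ge2$ buyers, every PBE satisfies
\begin{equation}\label{eq:main}
\Pi\ge\frac N2\vH+\frac{N-1}4\vL+\frac{N+3}{12}(2\vL-\vH)^+
\end{equation}
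and
\[
\Lambda\le\frac{N-1}{6N-2}<\frac16.
\]
\item[(b)] If $N\ge6$, $\vH=2\vL$ and $\vL\ge\kappa(N-1)/(N-5)$, then the star has a PBE with
\[
\Lambda\ge\frac{N-3}{6N-2}.
\]
\end{itemize}
Consequently, $\sup_N\Lambda_N(1/2)=\lim_{N\to\infty}\Lambda_N(1/2)=1/6$.
\end{theorem}

For six buyers, part (b) gives a loss of at least $3/34>1/12$. The concessions are what make part (a) sharp. Combining \eqref{eq:test} with the constant price $\vL$ gives only $1/5$ for large $N$, with the worst case at $\theta=2/3$.

\begin{remark}
For $N=2$, part (a) gives $1/10$, but Proposition~\ref{prop:pricing} recovers the constant of \cite{LDH}. Here $K=3/2$, $\Phi[\bar s_k2^{-k}]=3/8$ and $\Phi[\one(k=1)]=1/2$. So \eqref{eq:test} and \eqref{eq:partial} give
\[
\Pi\ge\max\Big\{\vH+\frac14\vL,\ \frac34\vH+\frac78\vL\Big\}.
\]
These are the revenues in the two cases of \cite[Proposition~4]{LDH}. They meet at $\theta=2/5$, where the loss is $1/12$.
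\end{remark}

\subsection{Guidance for the Seller}

The guarantee \eqref{eq:main} also shows that learning from aware buyers is profitable, whichever equilibrium they play.

\begin{corollary}\label{cor:gain}
Let $\alpha=1/2$. On every connected network and in every PBE, $\Pi>\NO$ whenever $\theta<(5N-3)/(7N-3)$. At $\theta=1/2$, the relative gain over $\NO$ is at least $(N-1)/(4N)$.
\end{corollary}

A seller who knows the parameters of her market can use the following result, which holds for any prior.

\begin{theorem}\label{thm:fixed}
Fix $\alpha,\vL,\vH,l,c,r$.
\begin{itemize}
\item[(a)] If $\Delta<\kappa$, then $\Lambda=0$ in every PBE on every connected network.
\item[(b)] If $\Delta>\kappa$ and $\theta\le\alpha$, then the supremum of $\Lambda$ over connected networks of $N$ buyers and their PBE tends to $\alpha\beta\theta/(\alpha+\beta\theta)$ as $N\to\infty$.
\end{itemize}
\end{theorem}

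The limit in part (b) does not depend on $\kappa$. For $\theta\le\alpha$, a higher social cost of manipulation thus gives the seller no worst-case protection in large networks as long as that cost stays below $\Delta$.

\section{Extension to Non-uniform Priors}\label{sec:prior}

For a general prior, define
\[
z=\alpha\beta\,\frac{4+\beta}{4+3\beta},\qquad
b(\alpha)=\begin{cases}\dfrac23\alpha\beta,&\alpha\le1/2,\\[2mm]
\max\Big\{\dfrac{\alpha\beta}{1+\beta},\dfrac z{1+z}\Big\},&\alpha>1/2.\end{cases}
\]

\begin{theorem}\label{thm:prior}
For every $\alpha\in(0,1)$,
\[
\liminf_{N\to\infty}\Lambda_N(\alpha)\ge\frac{\alpha(1-\alpha)}{2-\alpha},\qquad
\Lambda_N(\alpha)\le b(\alpha)+\frac1N\quad(N\ge2).
\]
If $\alpha=1/2$ or $\alpha\ge3-\sqrt6$, then $\Lambda_N(\alpha)\to\alpha(1-\alpha)/(2-\alpha)$. Moreover,
\[
\lim_{N\to\infty}\ \sup_{0<\alpha<1}\Lambda_N(\alpha)=3-2\sqrt2.
\]
\end{theorem}

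For the priors $\alpha<1/2$ considered in \cite[Section~X]{LDH}, the limiting loss stays below $1/6$. The worst prior is $\alpha=2-\sqrt2\approx0.586$. When $\alpha>1/2$, all-high cells outnumber all-low cells in expectation, so the proof uses the more cautious probabilities $\bar s_k$.

\section{Conclusion}\label{sec:concl}

In the model of Lin, Duan and Huang, the cost of transparency stays bounded on all connected networks and in all equilibria. Under the uniform prior, the sharp constant is $1/6$, twice its two-buyer value. Over all priors, the worst case tends to $3-2\sqrt2$. Stars attain both constants in the limit, and the seller needs only a spanning tree to guarantee them.

We have not characterized all equilibria on a given network, and our bounds on $\Lambda_N(1/2)$ for $N\ge6$ differ by $1/(3N-1)$. We also leave open whether $\alpha(1-\alpha)/(2-\alpha)$ is the limiting loss for $\alpha<1/2$ and for $1/2<\alpha<3-\sqrt6$.

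\appendices

\section{Proof of Lemma \ref{lem:data}}

Every buyer accepts every price up to $\vL$. At any history, raising a lower price to $\vL$ and continuing as before increases revenue and leaves the seller's information unchanged. So she never posts a price below $\vL$. A low buyer therefore has zero purchase surplus whatever he does. He maximizes his social utility alone, and hence is truthful. The claims about $\hat x$ follow by taking the minimum on each edge.\hfill$\square$

\section{Proof of Lemma \ref{lem:cells}}

(a) A low buyer is exposed only together with all his neighbors. So every exposed neighbor of a hidden buyer is high, and the cluster of a hidden low buyer lies inside his current cell. Each arrival thus changes only the current cell of the arriving buyer, and it does so by the rule of the cell process on that subtree.

(b) Suppose that $U$ is a component of the hidden set after $t$ arrivals. The first $t$ steps depend only on the order and on the preferences of the buyers exposed in those steps. None of these buyers is in $U$. Changing the preferences in $U$ leaves the steps unchanged, so $U$ is still a cell.

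(c) The first member of $U$ to arrive is determined by the order. By (b), he is low with probability $\beta$ given $U\in\mathcal U$. So the expected number of cells opened by low buyers is $\beta\Phi[1]$. These cells correspond bijectively to clusters, because a cluster is exposed exactly when its first member arrives. In a tree, the number of clusters is the number of low vertices minus the number of edges with two low endpoints. Its expectation is $N\beta-(N-1)\beta^2=\beta(N\alpha+\beta)$.\hfill$\square$

\section{Proof of Proposition \ref{prop:pricing}}\label{app:pricing}

Fix the buyers' equilibrium strategies. It suffices to prove the three bounds for cell pricing with $s\equiv0$, $s\equiv1$ and $s=\bar s$, respectively. We use only Lemma~\ref{lem:data} and the independence of the arrival order from the preferences and the data.

\subsection{Step 1: The seller follows the cell process}

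By Lemma~\ref{lem:data}, a low buyer's cluster is his component under the tree edges with $\hat x=1$. So the seller can carry out rule~2 of Definition~\ref{def:pricing}, and this rule removes exactly the buyers newly exposed by the cell process. By induction on arrivals and Lemma~\ref{lem:cells}(a), the pending components are the current cells that are not contained in a settled cell.

Lemma~\ref{lem:data} also shows that every linked cell is all-low or all-high, and that every all-low cell is linked. Consequently each buyer pays his preference, with two exceptions. A low buyer who opens a cell may refuse $\vH$, which costs $\vL$. A high buyer in a conceded cell pays $\vL$, which costs $\Delta$. If $R$ and $D$ count these two events, the expected revenue is
\[
W-\vL\,\E R-\Delta\,\E D.
\]

\subsection{Step 2: Counting refusals}

An all-low cell is exposed in a single step, so it contains no smaller cell. A cell strictly inside a settled cell is therefore all-high. Hence the seller handles every cell opened by a low buyer. Such a cell produces exactly one refusal, unless it is all-low and conceded. By Lemma~\ref{lem:cells}(b) and (c),
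\[
\E R=\beta K-\Phi[s_k\beta^k].
\]

\subsection{Step 3: Counting undercharged buyers}

For $s\equiv0$ we have $D=0$, which proves \eqref{eq:test}.

Let $s\equiv1$. In an all-high cell, every member stays hidden until he arrives, and then opens an all-high cell. Different buyers open different cells. Thus $D$ is at most the number of all-high cells, whose expectation is $\Phi[\alpha^k]$ by Lemma~\ref{lem:cells}(b). This proves \eqref{eq:always}.

Let $s=\bar s$. Condition on the preferences and the data, and fix a connected all-high set $U$ of size $k$. Whether $U$ will be settled is determined when it becomes a cell, before any of its members arrives. Given that it is settled, the relative order of its members is therefore uniform.

A member $i$ of degree $d_i$ in $T[U]$ forms a singleton cell if and only if he arrives after all his neighbors in $U$. This has probability $1/(d_i+1)$. For every integer $d\ge0$ we have $1/(d+1)\ge(4-d)/6$, since this is equivalent to $(d-1)(d-2)\ge0$. For $k\ge2$, the expected number of singleton cells inside $U$ is thus at least
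\[
\sum_{i\in U}\frac{4-d_i}6=\frac{4k-2(k-1)}6=k\bar s_k.
\]
For $k=1$, that number is $1=\bar s_1$. In both cases it is at least the expected number of undercharged members of $U$.

Settled cells are disjoint. Summing over $U$ and removing the conditioning, we find that $\E D$ is at most the expected number of high singleton cells. This equals $\alpha\Phi[\one(k=1)]$ by Lemma~\ref{lem:cells}(b), which proves \eqref{eq:partial}.\hfill$\square$

\section{Proof of Proposition \ref{prop:trees}}

\subsection{Step 1: An induction on the first arrival}

A \emph{branch} of $T$ is one of the two components obtained by deleting an edge. Given numbers $\nu_1,\nu_2,\ldots\ge0$ and a tree $T$ with $n$ vertices, put
\[
S(T)=\sum_B\nu_{|B|}\big(1-\beta^{n-|B|}\big),
\]
where the sum runs over the $2(n-1)$ branches.

\begin{lemma}\label{lem:induct}
Suppose that for every $n\ge1$ and every tree $T$ with $n$ vertices,
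\begin{equation}\label{eq:cond}
f(n)\ge3\beta^n+\nu_n+\frac{2(1-\beta^n)-S(T)}n.
\end{equation}
Then every tree with $n$ vertices satisfies $\Phi_T[f]\ge\Phi_T[1]+1+\beta^n+\nu_n$.
\end{lemma}

\begin{proof}
We use induction on $n$. The argument includes $n=1$, where the sums over branches are empty.

The first arrival $i$ exposes a connected set, so each remaining component is a branch. Let $B$ be a branch, and let $j$ be the vertex outside $B$ that is adjacent to it. Then $B$ is a remaining component if and only if $i\notin B$, buyer $j$ is high, and all other vertices of the path from $i$ to $j$ are low. This event has probability
\[
p_B=\frac\alpha n\sum_{i\notin B}\beta^{\operatorname{dist}(i,j)}
\ge\frac\alpha n\sum_{m=0}^{n-|B|-1}\beta^m=\frac{1-\beta^{n-|B|}}n.
\]
The inequality holds because $T-B$ is connected, so its $m$th closest vertex to $j$ is at distance at most $m-1$.

Given this event, the preferences and the relative order in $B$ have their original distribution. Lemma~\ref{lem:cells}(a) and the induction hypothesis give
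\begin{align*}
\Phi_T[f-1]&=f(n)-1+\sum_Bp_B\,\Phi_B[f-1]\\
&\ge f(n)-1+\frac1n\sum_B\big(1+\beta^{|B|}+\nu_{|B|}\big)\big(1-\beta^{n-|B|}\big).
\end{align*}
The two branches of an edge have sizes $m$ and $n-m$ for some $m$, and
\[
(1+\beta^m)(1-\beta^{n-m})+(1+\beta^{n-m})(1-\beta^m)=2(1-\beta^n).
\]
Therefore, by \eqref{eq:cond},
\[
\Phi_T[f-1]\ge f(n)-1+\frac{2(n-1)(1-\beta^n)+S(T)}n\ge1+\beta^n+\nu_n.\qedhere
\]
\end{proof}

\subsection{Step 2: Proof of part (a)}

We first show that
\begin{equation}\label{eq:branches}
\sum_B\beta^{|B|}\ge2\sum_{m=1}^{n-1}\beta^m,
\end{equation}
where the right side is the value for a path. Let $m_e\le n/2$ be the size of the smaller branch of an edge $e$. This edge contributes $\beta^{m_e}+\beta^{n-m_e}$, which decreases in $m_e$ on $[0,n/2]$. For each integer $1\le k<n/2$, a path has exactly $2k$ edges with $m_e\le k$. It suffices to show that $T$ has at least $2k$ such edges, since the sorted values $m_e$ of $T$ are then termwise at most those of the path.

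If every edge has $m_e\le k$, there are $n-1\ge2k$ of them. Otherwise, choose an edge whose two branches both have more than $k$ vertices. Root each branch at its endpoint of this edge, and list its vertices so that each comes after its descendants. None of the first $k$ vertices is the root, and each heads a subtree of at most $k$ vertices. Their parent edges give $k$ suitable edges in each branch. This proves \eqref{eq:branches}.

Now take $\nu_k=\alpha\beta^{k-1}$. By \eqref{eq:branches},
\[
S(T)=\frac\alpha\beta\sum_B\beta^{|B|}-2(n-1)\alpha\beta^{n-1}
\ge2(1-\beta^{n-1})-2(n-1)\alpha\beta^{n-1}.
\]
Hence $2(1-\beta^n)-S(T)\le2n\alpha\beta^{n-1}$. The right side of \eqref{eq:cond} is then at most $3\beta^n+3\alpha\beta^{n-1}=3\beta^{n-1}$. Lemma~\ref{lem:induct} with $f(k)=3\beta^{k-1}$ gives part (a), because $\beta^n+\nu_n=\beta^{n-1}$. The branches of a path are paths, and for a path every inequality used above is an equality.

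\subsection{Step 3: Proof of part (b)}

Take $\nu_1=1-\beta/2$, $\nu_2=\beta/2$, and $\nu_k=0$ for $k\ge3$. We check \eqref{eq:cond} for $f=g$.

For $n=1$ we have $S=0$, and the right side is $3\beta+\nu_1+2\alpha=g(1)$. For $n=2$ we have $S=2\alpha\nu_1$, and the right side is
\[
3\beta^2+\nu_2+1-\beta^2-\alpha\nu_1=2\beta+\tfrac32\beta^2=g(2).
\]

For $n\ge3$, put $t_m=\nu_m(1-\beta^{n-m})$ for $m=1,2$. Since $\beta\le1/2$, we have $t_1\ge2t_2$. A path has $S=2t_1+2t_2$. Any other tree has at least three leaves, so $S\ge3t_1\ge2t_1+2t_2$. Using $\nu_1+\nu_2=1$, we get
\[
2(1-\beta^n)-S\le2\big(\nu_1\beta^{n-1}+\nu_2\beta^{n-2}-\beta^n\big)=3\alpha\beta^{n-1}.
\]
The right side of \eqref{eq:cond} is therefore at most $3\beta^n+3\alpha\beta^{n-1}/n=g(n)$. Lemma~\ref{lem:induct} gives part (b).\hfill$\square$

\section{Proof of Proposition \ref{prop:star}}

The assumption $\theta\le\alpha$ is equivalent to $\rho\le1$. Put $\varepsilon=1/(n\beta)$, and take $n$ large enough that $\kappa/\Delta\le1-2\varepsilon$.

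\subsection{Step 1: The seller's beliefs and prices in Stage II}

Under the stated buyer strategies, the seller has two hypotheses.
\begin{itemize}
\item The center is low. Then active leaves are low and silent leaves are high.
\item The center is high. Then active leaves are high, and silent leaves are independently high with probability $\alpha\rho/(\alpha\rho+\beta)=\theta$.
\end{itemize}
Every data vector has positive probability under the first hypothesis, so Bayes' rule determines her initial belief. Say that the center is \emph{unmasked} once a purchase decision contradicts the first hypothesis. From then on she adopts the second, which agrees with Bayes' rule whenever that rule applies.

Purchase decisions can contradict both hypotheses only after a low buyer has deviated. At such histories, choose any belief consistent with the observed purchases, and continue with Bayesian updating and optimal prices.

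Some optimal price always lies in $\{\vL,\vH\}$. Indeed, a price in $(\vL,\vH)$ gives the same information as $\vH$, a price outside $[\vL,\vH]$ gives the same information as $\vL$, and neither earns more. For a number $q\in[0,1]$ chosen below, the seller prices as follows.
\begin{itemize}
\item \emph{After unmasking,} she posts $\vH$ to the center and to active leaves. To a silent leaf she posts $\vL$ with probability $q$, and $\vH$ otherwise. This is optimal because the remaining preferences are independent, and both prices earn $\theta\vH=\vL$ from a silent leaf.
\item \emph{Before unmasking,} she posts $\vH$ to silent leaves. This is optimal because such a leaf is high with probability at least $\theta$, and the extra information cannot lower her optimal continuation revenue. For the center and active leaves, she uses the price given by backward induction, breaking ties in favor of $\vH$.
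\end{itemize}
This policy is sequentially rational and invariant under relabeling the leaves. Its prices before unmasking do not depend on $q$.

\subsection{Step 2: The buyers' interactions in Stage I}

No price is below $\vL$, so truthfulness is optimal for low buyers. A high buyer who interacts with a low neighbor pays $c-r$ and does not change the data. It remains to consider edges between high buyers.

\emph{A high leaf with a high center.} The number $M$ of low leaves has distribution $\mathrm{Bin}(n-1,\beta)$. The leaf arrives before all of them with probability
\[
\E\frac1{M+1}=\frac{1-\alpha^n}{n\beta}\le\varepsilon.
\]
Once a low leaf has arrived, the center is unmasked, since that leaf is silent and refuses $\vH$ if unmasking has not occurred earlier.

So if the high leaf interacts, he gets the price $\vL$ with some probability $P_1\le\varepsilon$. If he stays silent, he gets it with probability $qP_0$, where $P_0\ge1-\varepsilon$ is the probability that he arrives after unmasking. Neither $P_0$ nor $P_1$ depends on $q$. Set
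\[
q=\frac{P_1+\kappa/\Delta}{P_0}\le\frac{\varepsilon+1-2\varepsilon}{1-\varepsilon}=1.
\]
Then $\Delta qP_0-\kappa=\Delta P_1$. The leaf is indifferent, so the probability $\rho$ is optimal.

\emph{A high center.} If $\theta=\alpha$, then $\rho=1$. All leaves are silent whatever the center does, so truthfulness is optimal with no further condition on $n$.

Suppose that $\rho<1$, and that the center sees $h$ high leaves and drops $j\ge1$ of them. This costs $j\kappa$. It can be profitable only if $j\le\Delta/\kappa$ and it raises his probability of the price $\vL$ by more than $\kappa/\Delta$.

If $h\le n/2$, that probability is at most $2/n$, because he must arrive before every low leaf. If $h>n/2$, we use symmetry. Given the preferences and the data, the probability depends only on $h$ and the number of active leaves. The deviation changes the law of this number from $\mathrm{Bin}(h,1-\rho)$ to $\mathrm{Bin}(h-j,1-\rho)$. The increase in probability is at most the total variation distance between these laws.

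For $X\sim\mathrm{Bin}(m,1-\rho)$, the law $\mathrm{Bin}(m+1,1-\rho)$ is a mixture of the laws of $X$ and $X+1$. By unimodality, the distance between the latter two is $\max_t\Pr(X=t)$, which tends to $0$ as $m\to\infty$. By the triangle inequality, the increase tends to $0$ uniformly over $h>n/2$ and $j\le\Delta/\kappa$. So for large $n$ no deviation is profitable, and the profile is a PBE.

\subsection{Step 3: The seller's revenue}

Fix a leaf. The center is high and this leaf is silent with probability $\alpha(\beta+\alpha\rho)=\alpha\beta/(1-\theta)$. Given this event and everything the seller observes before pricing him, he is high with probability $\theta$. His expected preference is then $\vL+(1-\theta)\vL$, while either price earns $\vL$ in expectation. No buyer ever pays more than his preference, so each leaf contributes at least $\alpha\beta\vL$ to $W-\Pi$. This proves \eqref{eq:star}.\hfill$\square$

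\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:gain}}

\emph{Part (a).} For $\alpha=\beta=1/2$ we have $K=(N+1)/2$. Proposition~\ref{prop:trees}(a) gives $\Phi[2^{-k}]\ge(K+1)/6=(N+3)/12$. The better of \eqref{eq:test} and \eqref{eq:always} yields
\[
\Pi\ge\frac N2(\vH+\vL)-\frac{N+1}4\vL+(2\vL-\vH)^+\,\Phi[2^{-k}],
\]
and \eqref{eq:main} follows.

If $\UN=N\vL$, then $\Lambda\le0$ because $\Pi\ge N\vL$. Otherwise, \eqref{eq:un} and \eqref{eq:main} give
\[
\Lambda\le\frac{3(N-1)\theta-(N+3)(2\theta-1)^+}{6\big(N+(N-1)\theta\big)}.
\]
On each of $[0,1/2]$ and $[1/2,1]$, the right side is a ratio of affine functions with positive denominator, so it is monotone. Its values at $\theta=0$, $1/2$ and $1$ are
\[
0,\qquad\frac{N-1}{6N-2},\qquad\frac{N-3}{6N-3}.
\]
The middle one is the largest, since $(N-1)(6N-3)-(N-3)(6N-2)=11N-3>0$.

\emph{Part (b).} Here $\theta=\alpha=1/2$ and $\kappa/\Delta\le1-4/(N-1)$, so Proposition~\ref{prop:star} applies. It gives $\Pi\le(5N+1)\vL/4$, whereas $\UN=(6N-2)\vL/4$ by \eqref{eq:un}. Hence $\Lambda\ge(N-3)/(6N-2)$.

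\emph{The corollary.} For $\theta\le1/2$, \eqref{eq:main} gives $\Pi-\NO\ge(N-1)\vL/4>0$. At $\theta=1/2$, dividing by $\NO=N\vL$ gives the stated relative gain. For $\theta\ge1/2$, \eqref{eq:main} gives
\[
\Pi-\NO\ge\frac{\vH}{12}\big(5N-3-(7N-3)\theta\big),
\]
which is positive in the stated range.\hfill$\square$

\section{Proof of Theorem \ref{thm:fixed}}

(a) By Lemma~\ref{lem:data}, a high buyer's purchase surplus lies in $[0,\Delta]$. Any choice that drops a high neighbor loses at least $\kappa>\Delta$ in social utility relative to the truthful choice, so it is never used. The data are therefore truthful, and the seller's best response earns $\UN$.

(b) By \eqref{eq:unbounds} and \eqref{eq:test}, every PBE satisfies
\[
\Lambda\le\frac{W-\Pi}W\le\frac{(N\alpha+\beta)\beta\theta}{N(\alpha+\beta\theta)}.
\]
By \eqref{eq:unbounds} and \eqref{eq:star}, for large $N$ the star has a PBE with
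\[
\Lambda\ge1-\frac{W-(N-1)\alpha\beta\vL}{W-\beta\vL}
=\frac{\big((N-1)\alpha-1\big)\beta\theta}{N\alpha+(N-1)\beta\theta}.
\]
Both bounds tend to $\alpha\beta\theta/(\alpha+\beta\theta)$.\hfill$\square$

\section{Proof of Theorem \ref{thm:prior}}

The lower bound is Theorem~\ref{thm:fixed}(b) with $\theta=\alpha$.

For the upper bound, put $y=\alpha\Delta/\vL$, so that $W=N\vL(1+y)$. Also put $\eta=K/(N\alpha)=1+\beta/(N\alpha)$. We will show that
\begin{equation}\label{eq:goal}
\frac{W-\Pi}W\le\eta\,b(\alpha).
\end{equation}
This suffices, because $\Lambda\le(W-\Pi)/W$, and $b(\alpha)\le\alpha$ implies $\eta\,b(\alpha)\le b(\alpha)+1/N$.

If $y\ge\beta$, then \eqref{eq:test} bounds the left side of \eqref{eq:goal} by $\eta\alpha\beta/(1+\beta)\le\eta\,b(\alpha)$. Assume from now on that $y\le\beta$.

\subsection{Step 1: Priors $\alpha\le1/2$}

Since $\alpha^k\le\alpha\beta^{k-1}$, inequality \eqref{eq:always} and Proposition~\ref{prop:trees}(a) give
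\[
W-\Pi\le\vL\big(\beta K-(\beta-y)\Phi[\beta^{k-1}]\big)\le\vL K\,\frac{2\beta+y}3.
\]
As $2\beta\ge1$, we have $2\beta+y\le2\beta(1+y)$. Dividing by $W$ proves \eqref{eq:goal}.

\subsection{Step 2: Priors $\alpha>1/2$}

If $y\le z$, the constant price $\vL$ gives $(W-\Pi)/W\le y/(1+y)\le z/(1+z)$, which proves \eqref{eq:goal}.

Let $z\le y\le\beta$. We can write \eqref{eq:partial} as $W-\Pi\le\vL\beta(K-\Phi[F])$, where
\[
F(1)=1-\frac y\beta,\qquad F(k)=\frac{k+1}{3k}\beta^{k-1}\quad(k\ge2).
\]
Put $\lambda(y)=2(1-y/\beta)/(6+\beta)$. Since $1-z/\beta=\beta(6+\beta)/(4+3\beta)$ and $\beta<1/2$,
\[
0\le\lambda(y)\le\lambda(z)=\frac{2\beta}{4+3\beta}\le\frac1{4+3\beta}.
\]

We claim that $F(k)\ge\lambda(y)g(k)$ for all $k$. For $k=1$ this is an equality. For $k=2$ it follows from $F(2)=g(2)/(4+3\beta)$. For $k\ge3$, we have $F(k)\ge g(k)/(4+3\beta)$ because
\[
(k+1)(4+3\beta)-9(\beta k+\alpha)=k(4-6\beta)+12\beta-5\ge7-6\beta>0.
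\]

Proposition~\ref{prop:trees}(b) now gives $\Phi[F]\ge\lambda(y)K$. Hence
\[
\frac{W-\Pi}W\le\eta\,\frac{\alpha\beta\big(1-\lambda(y)\big)}{1+y}.
\]
The last fraction is a ratio of affine functions of $y$, so its maximum on $[z,\beta]$ is at an endpoint. It equals $z/(1+z)$ at $y=z$ and $\alpha\beta/(1+\beta)$ at $y=\beta$. This proves \eqref{eq:goal}.

\subsection{Step 3: Comparing the bounds}

At $\alpha=1/2$, both limiting bounds equal $1/6$. For $\alpha>1/2$, write $\alpha\beta/(1+\beta)=z'/(1+z')$ with $z'=\alpha\beta/(1+\beta^2)$. The bounds agree when $z\le z'$. This is equivalent to $\beta^2+4\beta\le2$, that is, to $\alpha\ge3-\sqrt6$.

Finally we maximize $b$. For $\alpha\le1/2$, we have $b(\alpha)\le1/6<3-2\sqrt2$. For every prior,
\[
\frac{\alpha\beta}{1+\beta}=3-(1+\beta)-\frac2{1+\beta}\le3-2\sqrt2,
\]
with equality at $\alpha=2-\sqrt2$. Also,
\[
0.207(4+3\beta)-\alpha\beta(4+\beta)=\beta(\beta-0.45)^2+\big(3.9\beta^2-3.5815\beta+0.828\big)>0,
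\]
because the quadratic in parentheses has negative discriminant: $3.5815^2<12.83<4(3.9)(0.828)$. So $z<0.207<(\sqrt2-1)/2$, which gives $z/(1+z)<3-2\sqrt2$.

Thus $\sup_\alpha\Lambda_N(\alpha)\le3-2\sqrt2+1/N$ for every $N$. The lower bound at $\alpha=2-\sqrt2$ gives the matching limit.\hfill$\square$

\end{document}
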